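# Sharp Diversification Bounds for CoVaR and CoES via a Universal Adjustment Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging Value-at-Risk over confidence levels produces a subadditive risk measure. Zhong and Hou (2025) define CoES by the same average of CoVaR, so that the stress event moves with the level. We determine how much subadditivity survives. For any number of losses that increase jointly with the market loss, the CoES of the sum at level $\tau$ is at most the sum of the individual CoES at level $1-\eta_*(1-\tau)$. Here $\eta_*=0.71455\ldots$ is the positive root of $\eta^2+e^{-\eta}=1$, and it cannot be improved. We then show that diversification can increase CoVaR at every level simultaneously, even under finite variance. We find the largest such increase for each extreme value index below $1/2$; it tends to $39.9\%$ as the index approaches $1/2$. If the $d$ losses increase with the market only individually, the best multiplicative constant for CoES is $\frac12\log(d\log d)+O(1)$.

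**Keywords:** systemic risk measure; CoVaR; CoES; adjustment factor; subadditivity.

## 1 Introduction

A risk measure used to set capital should not charge a portfolio much more than its parts. Value-at-Risk (VaR) can do so at a given level, but its average over all higher levels, Expected Shortfall (ES), cannot (Acerbi and Tasche, 2002). Consequently, for nonnegative losses with finite means, the VaR of a sum cannot exceed the sum of the VaRs by a fixed factor greater than one at all high levels. Superadditivity at every level is a feature of infinite means; see Chen et al. (2025), Mohammed (2025) and Chen et al. (2026).

The systemic analogue of VaR is the CoVaR of Adrian and Brunnermeier (2016). Let $X$ be an individual loss and $Y$ a market loss with continuous distribution function $F_Y$. In the version of Girardi and Ergün (2013),

$$
\mathrm{CoVaR}_{X|Y}(\tau):=\inf\{x:\ \mathbb P(X>x\mid Y\ge \mathrm{VaR}_Y(\tau))\le 1-\tau\}.\tag{1.1}
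$$

Nolde et al. (2022) express (1.1) as a VaR at level $1-(1-\tau)\eta_\tau$, where $\eta_\tau$ is an adjustment factor. Zhong and Hou (2025) estimate this factor nonparametrically. They also define, as does Zhong (2026),

$$
\mathrm{CoES}_{X|Y}(\tau):=\frac1{1-\tau}\int_\tau^1\mathrm{CoVaR}_{X|Y}(\alpha)\,d\alpha.\tag{1.2}
$$

Both papers identify (1.2) with the ES of $X$ given $Y\ge\mathrm{VaR}_Y(\tau)$, which we call the *fixed-stress* CoES. If the two agreed, (1.2) would be subadditive and CoVaR would obey the same restriction as VaR. However, as Mainik and Schaanning (2014, Remark 2.3) point out, the subadditive fixed-stress CoES requires separate levels in the integrand. In (1.2) the conditioning event changes with $\alpha$. For example, let $X=Y$ be Pareto with extreme value index $\gamma<1/2$. Then (1.1) equals $(1-\tau)^{-2\gamma}$. The fixed-stress CoES is $1/(1-\gamma)$ times this value, while (1.2) is $1/(1-2\gamma)$ times it.

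This leaves two questions. How far from subadditive is (1.2)? And can CoVaR penalize diversification at every level, and if so by how much?

The closest results we know concern unconditional risk measures. Wang et al. (2015) determine the extreme superadditivity of law-invariant risk measures. Embrechts et al. (2018) prove subadditivity inequalities for quantiles with shifted levels, and Han et al. (2022) use the required shift as an index of diversification. For VaR the shift grows with the number of losses. These results use a single probability measure, whereas (1.2) uses a different conditional law at each level.

In this paper we answer both questions with sharp constants. We first show that (1.2) becomes subadditive after the level is adjusted by a factor that depends on neither the distribution, the level nor the dimension. We then extend this to weighted averages and obtain the largest all-level penalty of CoVaR as a function of the extreme value index. The second result concerns only the standard quantity (1.1).

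Section 2 states the assumptions and the main results. Section 3 evaluates the constants and gives an explicit portfolio, and Section 4 concludes. The proofs are in the supplementary material at the end.

## 2 Methodologies

Let $X_1,\dots,X_d$ be real-valued losses and $S=X_1+\dots+X_d$. We consider two ways in which large market losses may go with large individual losses.

**Assumption 2.1.**

(a) There is a random element $\varepsilon$ independent of $Y$ such that $X_i=f_i(Y,\varepsilon)$ for all $i$, where each $f_i$ is measurable and nondecreasing in its first argument.

(b) For each $i$ and $x$, the probability $\mathbb P(X_i>x\mid Y\ge\mathrm{VaR}_Y(\tau))$ is nondecreasing in $\tau$.

Condition (a) implies (b). In distribution, (a) says that the vector $(X_1,\dots,X_d)$ is stochastically increasing in $Y$ (Kamae and Krengel, 1978). It covers every factor model $X_i=\beta_iY+\varepsilon_i$ with $\beta_i\ge0$ and residuals independent of $Y$, however they depend on each other. Condition (b) restricts only the pairs $(X_i,Y)$. Some condition of this kind is needed.

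**Proposition 2.1.** *There are losses $X_1,X_2\in\{0,1\}$ such that, for all $\tau\in(0,1)$,*

$$\mathrm{CoES}_{X_1|Y}(\tau)=\mathrm{CoES}_{X_2|Y}(\tau)=0<\mathrm{CoES}_{X_1+X_2|Y}(\tau).$$

### 2.1 On the universal adjustment factor

Let $\eta_*=0.71455\ldots$ be the positive solution of

$$
\eta^2+e^{-\eta}=1.\tag{2.1}
$$

**Theorem 2.1.** *Under Assumption 2.1(a), for all $d$ and $\tau\in(0,1)$,*

$$
\mathrm{CoES}_{S|Y}(\tau)\le\sum_{i=1}^d\mathrm{CoES}_{X_i|Y}\big(1-\eta_*(1-\tau)\big).\tag{2.2}
$$

*In particular, for nonnegative losses,*

$$
\mathrm{CoES}_{S|Y}(\tau)\le\frac1{\eta_*}\sum_{i=1}^d\mathrm{CoES}_{X_i|Y}(\tau),\qquad \frac1{\eta_*}=1.3994\ldots\tag{2.3}
$$

*For each $\tau$, neither inequality holds in all dimensions with a larger constant in place of $\eta_*$, even for bounded nonnegative losses.*

For instance, individual charges at level $99.29\%$ always cover the portfolio charge at level $99\%$. No moment or tail condition is required.

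### 2.2 Bounds for CoVaR based on weighted CoES

To let the tail of the losses enter the bound, we put more weight on high levels. For $\xi\in(0,1]$, define

$$
\mathrm{CoES}^{[\xi]}_{X|Y}(\tau):=\frac{\xi}{(1-\tau)^\xi}\int_\tau^1(1-\alpha)^{\xi-1}\,\mathrm{CoVaR}_{X|Y}(\alpha)\,d\alpha .
$$

For $c\in[0,1]$, put

$$
h_c(w):=\frac{w}{(1-c^\xi+w^\xi)^{1/\xi}}\quad(0<w\le c),\qquad A(c):=\int_0^c h_c(w)\,dw .
$$

Let $m(c)$ be the positive root of $m^2=(1-c)m+A(c)$, and define

$$
\eta(\xi):=\min_{0\le c\le1}m(c).\tag{2.4}
$$

The function $h_c$ is nondecreasing and $h_c(c)=c$. Hence $m$ is jointly continuous in $(c,\xi)$, and $\eta$ is continuous. Also $m(0)=m(1)=1$, while $A(2/5)<4/25$ gives $\eta(\xi)<4/5$.

**Theorem 2.2.** *For each $\xi\in(0,1]$, Theorem 2.1 holds with $\mathrm{CoES}^{[\xi]}$ in place of $\mathrm{CoES}$, with $\eta(\xi)$ in (2.2), and with the factor $\eta(\xi)^{-\xi}$ in (2.3). Both constants are best possible in the same sense. Moreover, $\eta(1)=\eta_*$.*

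Let $\mathcal C_\gamma$ be the class of portfolios, of any dimension, that are nonnegative, are not almost surely zero, satisfy Assumption 2.1(a), and have $\mathbb EX_i^s<\infty$ for all $i$ and all $0<s<1/\gamma$. The moment condition holds when the extreme value indices are at most $\gamma$. For $0<\gamma<1/2$, define

$$K(\gamma):=\eta(2\gamma)^{-2\gamma}.$$

**Theorem 2.3.** *Let $0<\gamma<1/2$. Every portfolio in $\mathcal C_\gamma$ satisfies*

$$
\liminf_{\tau\uparrow1}\frac{\mathrm{CoVaR}_{S|Y}(\tau)}{\sum_i\mathrm{CoVaR}_{X_i|Y}(\tau)}\le K(\gamma).\tag{2.5}
$$

*Conversely, for every $K<K(\gamma)$, some portfolio in $\mathcal C_\gamma$ satisfies*

$$
\mathrm{CoVaR}_{S|Y}(\tau)\ge K\sum_i\mathrm{CoVaR}_{X_i|Y}(\tau)\quad\text{for all }\tau\in(0,1).\tag{2.6}
$$

*If $\gamma>1/2$, then (2.6) is attained in $\mathcal C_\gamma$ for every finite $K$.*

We have $K(\gamma)>(5/4)^{2\gamma}>1$. Thus no finite moment rules out a penalty at every level, in contrast with VaR. The penalty is bounded below the finite-variance boundary $\gamma=1/2$ and unbounded above it.

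**Remark 2.1.** Suppose the ratio of the fixed-stress CoES to CoVaR has the same finite limit for $S$ and for every $X_i$, as in the extrapolations of Zhong and Hou (2025). Subadditivity of the fixed-stress CoES then forces the upper limit of the ratio in (2.5) to be at most one. The portfolios in (2.6) with $K>1$ therefore lie outside that regime. Sharpness at a fixed level in Theorem 2.1 does not rely on the far tail, since it holds for bounded losses.

### 2.3 Bounds under individual monotonicity

Condition (b) allows the dependence among the losses to change in a crisis. The dimension-free bound is then lost. Fix $\tau\in(0,1)$, and let $K_d$ be the smallest constant such that

$$\mathrm{CoES}_{S|Y}(\tau)\le K_d\sum_{i=1}^d\mathrm{CoES}_{X_i|Y}(\tau)$$

for all nonnegative losses satisfying Assumption 2.1(b).

**Theorem 2.4.** *For $d\ge16$,*

$$
\tfrac12\log(d\log d)\le K_d\le\frac{1+\frac12\log(d\log d)}{1-1/\log d}.
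$$

*Hence $K_d=\frac12\log(d\log d)+O(1)$. The lower bound holds even if each $X_i$ is independent of $Y$.*

## 3 Numerical Study

Table 1 evaluates (2.4). With $b=1-c^\xi$, the integral $A(c)$ equals $1-6b+3b^2+2b^3-6b^2\log b$ for $\xi=1/2$, and $1-6b-3b^2+8b^{3/2}$ for $\xi=2/3$.

**Table 1.** The adjustment factor and the largest all-level penalty.

| $\gamma$ | $1/4$ | $1/3$ | $\uparrow1/2$ |
|---|---|---|---|
| $\eta(2\gamma)$ | 0.743 | 0.732 | 0.715 |
| $K(\gamma)$ | 1.160 | 1.232 | 1.399 |

The index $1/3$ is the one simulated by Zhong and Hou (2025). Their estimates for four US banks imply indices between about $0.38$ and $0.47$.

A penalty already appears in small portfolios. Let $V=1-F_Y(Y)$, let $W$ be uniform on $(0,1)$, and let $J$ be uniform on $\{1,\dots,d\}$, all independent. Write $T=V\vee W$. For $d\ge2$, let $\sigma_d$ be the positive root of

$$\sigma^2=\sigma/d+(1-1/d)(1-e^{-\sigma}),$$

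and put $b=e^{-\sigma_d}$. For $0<\gamma\le1/2$, define

$$
X_i=B_i^{2\gamma},\qquad B_i=\frac1d\Big(\frac1T-\frac bW\Big)_++\Big(\frac1T\wedge\frac bW\Big)I(J=i).\tag{3.1}
$$

**Proposition 3.1.** *The losses (3.1) are exchangeable, satisfy Assumption 2.1(a), and have Pareto tails with extreme value index $\gamma$. They satisfy (2.6) with $K=d^{2\gamma-1}\sigma_d^{-2\gamma}$. Any smaller $K$ is attained by losses with the same index that are upper tail dependent with $Y$.*

At $\gamma=1/2$, this factor is $1.19$, $1.29$ and $1.36$ for $d=2$, $4$ and $10$, and it tends to $1/\eta_*$. With two assets and $\gamma=0.45$, pooling raises CoVaR by more than $9\%$ at every level.

## 4 Conclusion

Averaging CoVaR over levels does not restore subadditivity. For losses that increase jointly with the market, it does so up to the sharp adjustment factor $\eta_*$. Weighted versions of this inequality give the exact amount by which CoVaR can penalize diversification at all levels. We have not determined the best constants for a fixed $d$ or for losses that are conditionally independent given $Y$. The case $\gamma=1/2$ of (2.5) also remains open.

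## Supplementary Material

### S.1 Preliminaries

Throughout, $V=1-F_Y(Y)$, and $W$ is an independent uniform variable on $(0,1)$. For $t\in(0,1)$, write

$$q_X(t)=\mathrm{CoVaR}_{X|Y}(1-t),\qquad H_X(x,t)=\mathbb P(X>x,V\le t).$$

Then $q_X(t)>x$ if and only if $H_X(x,t)>t^2$. Since $H_X$ is continuous in $t$, the function $q_X$ is lower semicontinuous. A subscript $i$ stands for $X_i$.

Under condition (b), $H_X(x,t)/t-t$ is continuous and strictly decreasing in $t$. Hence $q_X$ is nonincreasing, and there is $\nu_X(x)\in[0,1]$ with

$$
q_X(t)>x\iff t<\nu_X(x),\qquad H_X(x,\nu_X(x))=\nu_X(x)^2.\tag{S.1}
$$

For $X\ge0$, set $q_X=0$ on $[1,\infty)$ and

$$M_\xi(X):=\xi\int_0^1t^{\xi-1}q_X(t)\,dt.$$

Under (b), this equals $\int_0^\infty\nu_X(x)^\xi dx$.

Under condition (a), $X_i=g_i(V,\varepsilon)$ almost surely, with $g_i$ nonincreasing in its first argument. Let $D_{i,x}$ be the length of the interval $\{v\in(0,1):g_i(v,\varepsilon)>x\}$. It is a function of $\varepsilon$, and

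$$H_i(x,t)=\mathbb E(D_{i,x}\wedge t).$$

This proves that (a) implies (b). Note that (a) also holds for $S$.

*Proof of Proposition 2.1.* Take $X_1=I(W\le2V)$ and $X_2=I(2V<W\le4V)$. Then $H_i(0,t)\le t^2$, so $q_i\equiv0$. For $t\le1/4$ we have $H_S(0,t)=2t^2$, so $q_S(t)=1$. ∎

### S.2 The main inequality

We split each level set into a part that does not involve the market and a remainder. A rearrangement then reduces every portfolio to one in which the level sets of $S$ are squares. Splitting and rearranging in this way are standard devices of interpolation theory (Bennett and Sharpley, 1988).

Fix $\xi\in(0,1]$. Assume (a), $X_i\ge0$, and $M:=\sum_iM_\xi(X_i)<\infty$. Put

$$\beta_i(x)=\mathbb P(D_{i,x}>\nu_i(x)),\qquad a_i(x)=\mathbb E\big[D_{i,x}I(D_{i,x}\le\nu_i(x))\big].$$

By (S.1),

$$
a_i+\beta_i\nu_i=\nu_i^2.\tag{S.2}
$$

If $\nu_i(x)=0$, then $H_i(x,t)\le t^2$ for all $t$. In that case $D_{i,x}=0$ almost surely and $a_i(x)=\beta_i(x)=0$, so such $x$ can be ignored below. For $u>0$, define $Q(u)=\sum_iq_i(u)$ and

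$$
\begin{aligned}
Z_u&=\sum_i\int_0^\infty I(\nu_i(x)\le u)\,I(D_{i,x}>\nu_i(x))\,dx,\\
N_u&=\sum_i\int_0^\infty I(\nu_i(x)\le u)\,I(X_i>x,\ D_{i,x}\le\nu_i(x))\,dx .
\end{aligned}
$$

Since $\nu_i(x)\le u$ exactly when $x\ge q_i(u)$, we have $S\le Q(u)+Z_u+N_u$. The variable $Z_u$ is independent of $V$ and nondecreasing in $u$. Moreover,

$$
\mathbb EZ_u=\sum_i\int\beta_i\,I(\nu_i\le u)\,dx,\qquad \mathbb EN_u=\sum_i\int a_i\,I(\nu_i\le u)\,dx,\tag{S.3}
$$

and both are at most $M$. For $w>0$, let $Z_u^*(w)=\inf\{x\ge0:\mathbb P(Z_u>x)\le w\}$. This is nondecreasing in $u$, and $\int_0^\infty Z_u^*(w)\,dw=\mathbb EZ_u$.

**Lemma S.1.** *For every $u>0$ and every Borel set $E\subset(0,\infty)^2$ of finite area $|E|$,*

$$
\iint_Eq_S(v\vee w)\,dv\,dw\le|E|\,Q(u)+\iint_EZ_u^*(w)\,dv\,dw+\mathbb EN_u .
$$

*Proof.* Fix $x\ge0$, and put $t=\nu_S(x+Q(u))$ and $z=\mathbb P(Z_u>x)$. By (S.1) and the independence of $Z_u$ and $V$,

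$$\mathbb P(Z_u\le x<S-Q(u))\ge(t^2-tz)_+ .$$

The right side is the area of the rectangle $\{0<v<t,\ z\le w<t\}$. This rectangle is the set

$$\{(v,w):Z_u^*(w)\le x<q_S(v\vee w)-Q(u)\}.$$

Integrating over $x$ gives

$$
\mathbb EN_u\ge\mathbb E(S-Q(u)-Z_u)_+\ge\iint_{(0,\infty)^2}\big(q_S(v\vee w)-Q(u)-Z_u^*(w)\big)_+dv\,dw .
$$

Restricting the last integral to $E$ proves the claim. ∎

We next choose $E$. For $c\in(0,1)$, let $b=1-c^\xi$ and $\psi(v,w)=(v\vee w)^{-\xi}-bw^{-\xi}$. Then

$$
\Omega_0:=\{\psi>1\}=\{w<c,\ v<h_c(w)\},\qquad|\Omega_0|=A(c),\qquad r\Omega_0=\{\psi>r^{-\xi}\}.\tag{S.4}
$$

**Lemma S.2.** *There are $m\ge\eta(\xi)$ and a bounded region $\Omega=\{0<v<\ell(w)\}$ of positive area such that*

$$
\Lambda(x):=\int_0^xz^{-\xi}\ell(z)\,dz\le\frac{m\,x^{1-\xi}}{2-\xi}\quad\text{for all }x>0,\tag{S.5}
$$

$$
C:=\iint_\Omega(v\vee w)^{-\xi}dv\,dw=|\Omega|+\frac{\xi m^2}{2-\xi}.\tag{S.6}
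$$

*Proof.* Put

$$e(c)=(2-\xi)\int_0^1z^{-\xi}h_c(cz)\,dz.$$

Since $h_c(cz)\le cz(1-c^\xi)^{-1/\xi}$, this function is continuous on $(0,1)$ and tends to $0$ as $c\downarrow0$. As $c\uparrow1$, we have $h_c(cz)\to1$, so Fatou's lemma gives $\liminf e(c)\ge2$. Since $m(c)\to1$ at both ends, some $c\in(0,1)$ has $e(c)=m(c)$. Fix this $c$ and put $m=m(c)$.

Let $\kappa=m(1-\xi)/(2-\xi)$. From $m=e(c)$ and $h_c\le c$ we get $\kappa\le c$. Define $\ell=h_c$ on $(0,c)$, $\ell=\kappa$ on $[c,1)$, and $\ell=0$ on $[1,\infty)$.

For $x\le c$, the function $x^{\xi-1}\Lambda(x)=\int_0^1z^{-\xi}h_c(xz)\,dz$ is nondecreasing, and it equals $m/(2-\xi)$ at $x=c$. On $(c,1)$, both sides of (S.5) have derivative $\kappa x^{-\xi}$, so equality holds on $[c,1]$. Beyond $1$, the function $\Lambda$ is constant. This proves (S.5).

On $\Omega_0$ we have $(v\vee w)^{-\xi}-1=(\psi-1)+bw^{-\xi}$. On $\Omega\setminus\Omega_0$ we have $v<w$. Using (S.4),

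$$
\begin{aligned}
C-|\Omega|&=\int_1^\infty A(c)y^{-2/\xi}dy+b\Lambda(c)+\big[\Lambda(1)-\Lambda(c)-\kappa(1-c)\big]\\
&=\frac{\xi A(c)+m(c^{1-\xi}-c)+m\big[1-c^{1-\xi}-(1-\xi)(1-c)\big]}{2-\xi}\\
&=\frac{\xi\,[A(c)+(1-c)m]}{2-\xi}=\frac{\xi m^2}{2-\xi}.\qquad∎
\end{aligned}
$$

**Lemma S.3.** *For nonnegative losses satisfying (a), $M_\xi(S)\le\eta(\xi)^{-\xi}\sum_iM_\xi(X_i)$.*

*Proof.* We may assume $M<\infty$. Apply Lemma S.1 with $E=r\Omega$ and $u=mr$, multiply by $r^{\xi-3}$, and integrate over $r>0$. By scaling, the left side becomes $CM_\xi(S)/\xi$, and the first term on the right becomes $|\Omega|m^{-\xi}M/\xi$. By (S.3), the third term becomes

$$
\frac1{2-\xi}\sum_i\int a_i\,(\nu_i/m)^{\xi-2}dx.\tag{S.7}
$$

For the second term, let $F\ge0$ be nondecreasing on $(0,\infty)$. Put $\mathcal T(F)=(1-\xi)\int_0^\infty r^{\xi-2}F(r)\,dr$ if $\xi<1$, and $\mathcal T(F)=\lim_{r\to\infty}F(r)$ if $\xi=1$. In both cases, $\mathcal T$ assigns the value $\rho^{\xi-1}$ to the indicator of a half-line starting at $\rho$. The substitution $z=w/r$ and (S.5) give

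$$
\int_\rho^\infty r^{\xi-2}\ell(w/r)\,dr=w^{\xi-1}\Lambda(w/\rho)\le\frac{m\rho^{\xi-1}}{2-\xi}.
$$

Writing $F$ as the integral of the indicators of its upper level sets, we obtain

$$\int_0^\infty r^{\xi-2}\ell(w/r)F(r)\,dr\le\frac m{2-\xi}\mathcal T(F).$$

The section of $r\Omega$ at $w$ has length $r\ell(w/r)$. Take $F(r)=Z^*_{mr}(w)$ and integrate over $w$. By Tonelli's theorem, or monotone convergence if $\xi=1$, and by (S.3), the second term is at most

$$
\frac m{2-\xi}\,\mathcal T(r\mapsto\mathbb EZ_{mr})=\frac1{2-\xi}\sum_i\int\beta_i\nu_i\,(\nu_i/m)^{\xi-2}dx.\tag{S.8}
$$

By (S.2), the sum of (S.7) and (S.8) is $m^{2-\xi}M/(2-\xi)$. Therefore

$$
C\,M_\xi(S)\le m^{-\xi}M\Big(|\Omega|+\frac{\xi m^2}{2-\xi}\Big)=m^{-\xi}MC .
$$

Since $0<C<\infty$ and $m\ge\eta(\xi)$, the lemma follows. ∎

### S.3 Extremal portfolios

Let $T=V\vee W$. For $0<u\le1$, we have $\mathbb P(T<u,V\le t)=u(u\wedge t)$. Hence $q_{T^{-\xi}}(t)=t^{-\xi}$.

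**Lemma S.4.** *Let $\xi\in(0,1]$ and $\eta'>\eta(\xi)$. There are $d$ and losses satisfying (a), with $0\le X_i\le T^{-\xi}$, such that*

$$q_S(t)\ge t^{-\xi}\quad\text{and}\quad\sum_iq_i(t)\le(\eta'/t)^\xi\qquad\text{for all }t\in(0,1).$$

*Proof.* Let $c\in(0,1)$ attain the minimum in (2.4), and take $b$, $\psi$ and $\Omega_0$ as in (S.4). For $\theta\in(0,1)$ and $j\in\mathbb Z$, put

$$
\Gamma_j=\theta^j\Omega_0\cup\{(v,w):c\theta^{j+1}\le w<\theta^j\},\qquad\pi_j=\theta^{-(j+1)\xi}-\theta^{-j\xi}.
$$

Define

$$
X_i=T^{-\xi}\wedge\sum_{j\equiv i\ (\mathrm{mod}\ d)}\pi_j\,I\big((V,W)\in\Gamma_j\big).
$$

These losses are nonincreasing in $V$, so (a) holds.

Fix $(v,w)$, and let $y\in[\theta^{-j\xi},\theta^{-(j+1)\xi})$, an interval of length $\pi_j$. Then $(v,w)\in\Gamma_j$ if either $y<\psi(v,w)$ or $c^\xi w^{-\xi}\le y<w^{-\xi}$. These two ranges of $y>0$ are disjoint, because $\psi\le c^\xi w^{-\xi}$. Their total length is $\psi_++bw^{-\xi}\ge(v\vee w)^{-\xi}$. Hence $\sum_j\pi_jI((V,W)\in\Gamma_j)\ge T^{-\xi}$. It follows that $S\ge T^{-\xi}$ and $q_S(t)\ge t^{-\xi}$.

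Let $m'$ be the positive root of $(1-\theta^d)m^2=(1-c\theta)m+A(c)$. We have

$$\mathbb P((V,W)\in\Gamma_j,V\le t)\le\theta^{2j}A(c)+\theta^j(1-c\theta)t.$$

Summing over all $j\equiv i$ with $\theta^j\le t/m'$ gives at most

$$\frac{(t/m')^2A(c)+(t/m')(1-c\theta)t}{1-\theta^d}=t^2.$$

Thus $q_i(t)$ is at most the sum of $\pi_j$ over the remaining $j\equiv i$. Consequently,

$$\sum_iq_i(t)\le\sum_{j:\,\theta^j>t/m'}\pi_j\le\Big(\frac{m'}{\theta t}\Big)^\xi.$$

As $d\to\infty$ and then $\theta\uparrow1$, the ratio $m'/\theta$ tends to $\eta(\xi)$. ∎

### S.4 Proofs of Theorems 2.1–2.3

*Proof of Theorems 2.1 and 2.2.* Put $p=1-\tau$, $\eta=\eta(\xi)$, $c_i=q_i(\eta p)$ and $X_i'=(X_i-c_i)_+$. The losses $X_i'$ satisfy (a), and $q_{X_i'}=(q_i-c_i)_+$ vanishes on $[\eta p,1)$. Since $S\le\sum_ic_i+\sum_iX_i'$, Lemma S.3 gives

$$
\mathrm{CoES}^{[\xi]}_{S|Y}(\tau)\le\sum_i\Big[c_i+\frac{\xi}{(\eta p)^\xi}\int_0^{\eta p}t^{\xi-1}(q_i(t)-c_i)\,dt\Big]=\sum_i\mathrm{CoES}^{[\xi]}_{X_i|Y}(1-\eta p).
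$$

For nonnegative losses, each summand on the right is at most $\eta^{-\xi}\mathrm{CoES}^{[\xi]}_{X_i|Y}(\tau)$.

For sharpness, let $0<K<\eta(\xi)^{-\xi}$. By continuity of $\eta$ and Lemma S.4 with an exponent $\xi'$ slightly below $\xi$, there is a portfolio with

$$q_S(t)\ge t^{-\xi'}\ge K'\sum_iq_i(t)\quad\text{for all }t,$$

for some $K'>K$. Its individual weighted CoES are finite because $\xi'<\xi$. It therefore violates the multiplicative inequality with constant $K$ at every $\tau$.

Now $\sum_i(X_i\wedge n)\ge S\wedge n$ and $q_{S\wedge n}=q_S\wedge n$. By monotone convergence, for each $\tau$ the bounded losses $X_i\wedge n$ also violate that inequality when $n$ is large. A larger adjustment factor in (2.2) would imply a smaller multiplicative constant, so the adjustment factor is sharp too.

Finally, let $\xi=1$ and $b=1-c$. Then $A(c)=1-b+b\log b$, so $m=m(c)$ satisfies

$$m^2=1+b(m-1+\log b)\ge1-e^{-m}.$$

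Here the middle expression is minimized over $b$ at $b=e^{-m}$. Since $m-(1-e^{-m})/m$ is strictly increasing, we get $m\ge\eta_*$. Equality holds at $b=e^{-\eta_*}$, so $\eta(1)=\eta_*$. ∎

*Proof of Theorem 2.3.* Let $\xi\in(2\gamma,1]$ and choose $s\in(2/\xi,1/\gamma)$. Markov's inequality gives $q_i(t)\le(\mathbb EX_i^s)^{1/s}t^{-2/s}$, so $M_\xi(X_i)<\infty$. Also $\sum_iq_i(t)>0$ for small $t$, because some $\nu_i(0)$ is positive.

Suppose $q_S\ge K\sum_iq_i$ on an interval $(0,p)$. Integrating against $t^{\xi-1}$ and using Theorem 2.2 gives $K\le\eta(\xi)^{-\xi}$. Letting $\xi\downarrow2\gamma$ proves (2.5).

For (2.6), apply Lemma S.4 with $\xi=2\gamma$. The resulting portfolio is in $\mathcal C_\gamma$, since $\mathbb P(T^{-2\gamma}>x)=x^{-1/\gamma}$ for $x\ge1$.

For $\gamma>1/2$, take $X_i=T^{-2\gamma}I(J=i)$, with $J$ as in Section 3. Then $q_S(t)=t^{-2\gamma}$. Also $H_i(u^{-2\gamma},t)\le ut/d$, so $q_i(t)\le(dt)^{-2\gamma}$. Thus (2.6) holds with $K=d^{2\gamma-1}$, which is unbounded in $d$. ∎

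### S.5 Proof of Theorem 2.4

Put $\delta=1/(d\log d)$, $L=\log(1/\delta)$ and $\lambda=1-1/\log d$.

*Upper bound.* Let $G=\{X_i\le q_i(\delta V)\text{ for all }i\}$. By (b),

$$
\mathbb P(G^c,V\le t)\le\sum_iH_i(q_i(\delta t),t)\le\delta^{-1}\sum_iH_i(q_i(\delta t),\delta t)\le d\delta t^2.
$$

Since $\mathbb P(S\ge q_S(t),V\le t)\ge t^2$, the event $G\cap\{S\ge q_S(t),V\le t\}$ has probability at least $\lambda t^2$. The probability space is atomless because $V$ is uniform. For $j=1,\dots,n-1$ in turn, we can therefore choose disjoint events

$$E_j\subset G\cap\{S\ge q_S(j/n),\ V\le j/n\},\qquad\mathbb P(E_j)=\lambda(2j-1)/n^2.$$

Let $\varphi_n=\sum_j\frac n{2j}I(E_j)$. Fatou's lemma and lower semicontinuity of $q_S$ give

$$\liminf_n\mathbb E[\varphi_nS]\ge\lambda M_1(S).$$

Moreover, $\varphi_n\le1/(2V)$ and $\mathbb P(\varphi_n>y)\le1/(4y^2)$. The latter bound gives $\mathbb E[\varphi_nI(B)]\le\sqrt{\mathbb P(B)}$ for every event $B$.

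Fix $i$ and $x\ge0$, and write $\nu=\nu_i(x)$. On $G\cap\{X_i>x\}$ we have $V<\nu/\delta$ by (S.1), so this event is empty if $\nu=0$. Otherwise put $u=1\wedge(\nu/\delta)$. We have $H_i(x,\nu)=\nu^2$, and $H_i(x,v)\le\nu v$ for $v\ge\nu$. Splitting at $V=\nu$ and integrating by parts,

$$
\mathbb E[\varphi_nI(X_i>x)]\le\nu+\int_\nu^u\frac{H_i(x,dv)}{2v}\le\nu+\frac\nu2\log\frac u\nu\le\Big(1+\frac L2\Big)\nu .
$$

Integrating over $x$ and summing over $i$ yields

$$M_1(S)\le\lambda^{-1}(1+L/2)\sum_iM_1(X_i).$$

Apply this to $(X_i-c_i)_+$ with $c_i=q_i(1-\tau)$, as in Section S.4. Since $c_i\ge0$ and the constant exceeds one, the upper bound follows.

*Lower bound.* We adapt the worst-case VaR construction based on complete mixability (Wang et al., 2013). Wang and Wang (2011) prove the following. If a distribution has a decreasing density on $[x_0,x_1]$ and mean at least $x_0+(x_1-x_0)/d$, then there are $d$ random variables with this distribution whose sum is constant.

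Let $U$ be uniform on $(\delta,1)$. Then $1/U$ has a decreasing density on $[1,1/\delta]$. For $d\ge16$, its mean satisfies

$$L/(1-\delta)\ge1+\log d\ge1+(1/\delta-1)/d.$$

Hence there are uniform variables $U_1,\dots,U_d$ on $(\delta,1)$, jointly independent of $(V,W)$, with $\sum_i1/U_i=dL/(1-\delta)$.

Put $k=2/(1-\delta)$ and $E=\{\delta kV<W<kV\le1\}$. Define $W_i=kVU_i$ on $E$ and $W_i=W$ elsewhere. Given $V$, each $W_i$ is uniform on $(0,1)$. For $\xi\in(0,1)$, the loss $X_i=W_i^{-\xi}$ is therefore independent of $Y$, and $q_i(t)=t^{-\xi}$.

On $E$ we have

$$S\ge\Big(\sum_i1/W_i\Big)^\xi=\Big(\frac{dL}{2V}\Big)^\xi.$$

For $t\le1/k$, we have $\mathbb P(E,V\le t)=t^2$. On $E^c\cap\{V\le t\}$, the sum $S$ exceeds any given value with positive probability. Thus $q_S(t)\ge(dL/(2t))^\xi$ for $t\le1/k$. With $p=1-\tau$,

$$K_d\ge d^{\xi-1}(L/2)^\xi\Big(\frac{p\wedge k^{-1}}p\Big)^{1-\xi}.$$

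Letting $\xi\uparrow1$ gives $K_d\ge L/2$. ∎

### S.6 Proof of Proposition 3.1

Exchangeability and condition (a) are immediate. Each $B_i$ is homogeneous of degree $-1$ in $(V,W)$ and is at most $1/T$. Hence $\mathbb P(X_i>x)=c_0x^{-1/\gamma}$ for $x\ge1$, with $c_0>0$. Since $\sum_iB_i=1/T$ and $2\gamma\le1$, we have $S\ge T^{-2\gamma}$.

Put $A=1-b+b\log b$ and $b'=b+(1-b)/d$. By (S.4) with $\xi=1$, we have $\mathbb P(1/T-b/W>y)\le A/y^2$. On $\{J=i\}$, we have $B_i\le b'/W$. Therefore, for $\sigma>0$,

$$
\mathbb P\Big(B_i>\frac\sigma{dt},V\le t\Big)\le t^2\Big[\frac{(1-1/d)A}{\sigma^2}+\frac{b'}\sigma\Big].
$$

Since $b\sigma_d+A=1-b$, the bracket equals one at $\sigma=\sigma_d$. Hence $q_i(t)\le(\sigma_d/(dt))^{2\gamma}$, which gives the stated $K$.

For tail dependence, replace $X_i$ by $X_i\vee\delta V^{-\gamma}$ with $\delta>0$. This adds at most $\delta^{1/\gamma}d^2/\sigma^2$ to the bracket, so any $\sigma>\sigma_d$ works when $\delta$ is small. Also, $\mathbb P(X_i>x,V\le t)\le tx^{-1/(2\gamma)}$. It follows that the new tail is asymptotic to $(c_0+\delta^{1/\gamma})x^{-1/\gamma}$. The tail copula with $Y$ is then $R(x,y)=(\vartheta x)\wedge y$, where $\vartheta=\delta^{1/\gamma}/(c_0+\delta^{1/\gamma})>0$. ∎
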